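# Subpolynomial approximation of Max-Total proportional symbol maps with polynomially bounded spread

Claude

*Autonomous unpublished manuscript*

**Highlights**

- For $n$ disks of polynomially bounded spread, the maximum total visible boundary is approximated within $n^{o(1)}$ in polynomial time.
- The output is a stacking drawing, and the guarantee holds against all physically realizable drawings.
- Under the Exponential Time Hypothesis, the exponent is optimal up to a factor $O(\log\log\log n)$.

**Abstract**

In the Max-Total problem for proportional symbol maps, $n$ overlapping opaque disks must be drawn so that the total visible length of their boundaries is maximized. The problem has been treated with integer programming and heuristics, but the known approximation ratios are polynomial in $n$, even for congruent disks. We consider disks of polynomially bounded spread, such as disks with integer centers and integer radii at most $n^{O(1)}$. For these instances we give a deterministic polynomial-time algorithm with ratio $n^{O(\log\log\log n/\log\log n)}$, for both stacking and physically realizable drawings. The overlap among the disks is unrestricted. The algorithm rests on a decomposition theorem: a large part of every solution splits into pieces that are either all narrow or all made of nearly identical disks, and a short schedule suffices to coordinate the pieces. We also show that, under the Exponential Time Hypothesis, there is a $c>0$ such that no polynomial-time algorithm achieves ratio $n^{c/\log\log n}$ on these instances.

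*Keywords:* Symbol maps; Approximation algorithms; Computational geometry; Dynamic programming

## 1. Introduction

A proportional symbol map displays a quantity, such as the population of a town, as an opaque disk of corresponding size centered where the quantity was measured. The data fix the positions and sizes, so in crowded regions the mapmaker can only decide which disk covers which. A reader recovers the center and radius of a disk from its outline. The total length of visible outline is therefore a standard measure of quality. We study how well it can be optimized in polynomial time.

### 1.1. Problem description

Let $S$ be a set of $n\ge2$ distinct disks with rational centers $o_i$ and radii $\rho_i$. A *stacking drawing* is a total order on $S$, which we list from top to bottom. A boundary point of a disk is *visible* if no disk above it contains the point in its interior.

A *physically realizable drawing* is more general. It assigns to each face of the arrangement a total order on the disks containing that face. Any two of these orders must agree on their common disks. Visibility is defined in the same way.

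The *value* of a drawing is its total visible boundary length. The Max-Total Stacking Drawing Problem (SDP) and the Max-Total Physically Realizable Drawing Problem (PRDP) ask for a drawing of maximum value. We write $\mathrm{OPT}$ for the optimum of the PRDP, which is at least that of the SDP.

The *spread* of $S$ is
$$\Phi=\frac{\max_i\rho_i}{\min_{i\ne j}\big(|o_i-o_j|+|\rho_i-\rho_j|\big)},$$
and we put $N=\max\{n,\Phi\}$. If centers and radii are integers, as on a pixel grid, then $\Phi$ is at most the largest radius.

We assume $N\ge100$, since otherwise placing the largest disk on top gives a constant ratio. Logarithms are binary. Running times omit a factor polynomial in the bit length of the input.

### 1.2. Related work

Cabello et al. [1] introduce both types of drawings. They prove that the Max-Total PRDP is NP-hard and leave the complexity of the Max-Total SDP open. Kunigami et al. [2,3] solve both problems by integer programming, and Cano et al. [4] give a heuristic.

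Our starting point is the arc model of Cano, de Souza, de Rezende and Yunes [5]. It has no ordering variables, and describes a stacking drawing as a set of visible arcs that induces no cyclic order.

Little is known about guarantees. Nivasch, Pach and Tardos [6] record an observation of Cabello et al. that gives ratio $O(n^{1/2})$ for congruent disks. Their own results give $O(n^{1/3})$ when the centers also form a dense point set. They further show that every stacking of unit disks centered on a sufficiently fine grid has value $O(n^{2/3})$. Setting all arc variables to $1/2$ satisfies the cycle inequalities of [5], so that relaxation has integrality gap $\Omega(n^{1/3})$.

Ratios like ours are known for independent set problems. Fox and Pach [7] obtain $n^\eta$, for every $\eta>0$, for curves that pairwise cross a bounded number of times. For graphs given with a witness of bounded twin-width, Bergé et al. [8] obtain $n^{O(1/\log\log n)}$ by exhaustive search on small quotients, with a bounded loss per recursion level. Our algorithm balances time against loss in the same way. Bonnet, Dumas and Duron [9] prove a nearly matching lower bound for that problem with lexicographic powers, and we use the same amplification.

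Finally, we use the fact that two nearby circles are close everywhere if their heights, slopes and curvatures are close at one point. This is the cinematic curvature property, familiar from Kakeya-type problems for circles [10,11].

### 1.3. Our contribution

Our main result, Theorem 8, is a deterministic algorithm that runs in time $N^{O(1)}$ and returns a stacking drawing of value at least
$$\mathrm{OPT}\big/N^{O(\log\log\log N/\log\log N)}.$$
For polynomially bounded spread, this is a polynomial-time $n^{o(1)}$-approximation for both Max-Total problems. To our knowledge, no subpolynomial ratio was known, even for congruent disks of polynomially bounded spread.

The main difficulty is that a disk can interact with others along its whole boundary, and all disks may overlap. Suppose we round the disks and the visible points. Rounding leaves it undecided whether a disk covers a point close to its boundary. These undecided pairs link similar disks at distant points, and also dissimilar disks at nearby points. Theorem 5 shows that one of the two kinds of links can always be removed, at a loss polylogarithmic in the precision of the rounding.

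Theorem 12 shows that the ratio is nearly the best possible. Under the Exponential Time Hypothesis (ETH), ratio $n^{c/\log\log n}$ is unattainable in polynomial time for some $c>0$, already for polynomially bounded spread.

The text is organized as follows. Section 2 reduces both problems to a problem on curves. Section 3 proves the decomposition theorem, and Section 4 derives the algorithm. Section 5 contains the lower bound, and Section 6 lists open questions.

## 2. A model based on curves

### 2.1. Regular families

A finite set $F$ of $C^3$ functions on $[0,1]$, called *curves*, is *regular* if every difference $h$ of two curves satisfies
$$|h'''(x)|\le\tfrac14\big(|h'(x)|+|h''(x)|\big)\qquad\text{for all }x. \tag{1}$$
A *window* is an interval $I\subseteq[0,1]$. We denote its length by $\ell$ and its left endpoint by $x_I$. Windows are always subdivided into half-open intervals. Put
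$$\|h\|_I=\max_{k=0,1,2}\ \ell^k\sup_I|h^{(k)}|.$$
This norm does not increase when $I$ shrinks. The *spread* of $F$ is the ratio of the largest to the smallest distance between distinct curves in the norm $\|\cdot\|_{[0,1]}$.

**Proposition 1.** *Let $h$ be a difference of two curves of a regular family.*

*(a) For any $\xi_0,\xi_1,\xi_2$ in the closure of $I$, we have $\|h\|_I\le5\max_k\ell^k|h^{(k)}(\xi_k)|$.*

*(b) If $|h|\le\delta$ at three points of the closure of $I$ with pairwise distances at least $\lambda\ell>0$, then $\|h\|_I\le20\delta/\lambda^2$.*

**Proof.** (a) Let $a$ be the maximum in the statement, and let $M_k=\ell^k\sup_I|h^{(k)}|$. Integration gives $M_k\le a+M_{k+1}$ for $k\le2$, and (1) gives $M_3\le(M_1+M_2)/4$. Hence $M_2\le a+(a+2M_2)/4$. It follows that $M_2\le5a/2$, $M_1\le7a/2$ and $M_0\le9a/2$.

(b) The mean value theorem for divided differences gives points with $\ell|h'(\xi_1)|\le2\delta/\lambda$ and $\ell^2|h''(\xi_2)|\le4\delta/\lambda^2$. Now apply (a). □

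By (b), two distinct curves agree in at most two points. Applying (a) to $[0,1]$ with $\xi_k=x_I$ gives
$$\|h\|_I\ge\ell^2\|h\|_{[0,1]}/5. \tag{2}$$

Given $I$ and $\delta>0$, we partition the curves into *$\delta$-cells* according to the three integers $\lfloor5\ell^kf^{(k)}(x_I)/\delta\rfloor$, $k=0,1,2$. In the norm $\|\cdot\|_I$, each $\delta$-cell has diameter at most $\delta$, by (a). For $t\ge1$, a set of diameter at most $t\delta$ meets $O(t^3)$ of the cells.

### 2.2. Feasible sequences

Let $F$ be a regular family with at most $n$ curves. In an ordering of $F$, a curve $f$ is *visible at $x$* if $f(x)\ge g(x)$ for all earlier $g$. The *value* of the ordering is the integral over $[0,1]$ of the number of visible curves.

Until the end of Section 4, fix an integer $b$ with $100\le b\le N$, and put $\varepsilon=b^{-17}$. Let $P$ be the least power of $b$ that is at least $4n^2$. An *item* is a pair $(f,x)$ with $f\in F$ and $x\in\{0,1/P,\dots,(P-1)/P\}$.

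Each curve is visible on a union of at most $2n$ intervals. Therefore the number of visible items, divided by $P$, differs from the value by at most $2n^2/P\le1/2$. Both quantities are at least $1$, so they are within a factor $2$ of each other.

As in the arc model [5], we work with the visible pieces instead of the disks. A sequence of distinct items $(f_1,x_1),\dots,(f_m,x_m)$ is *feasible* if
$$f_i(x_j)\le f_j(x_j)\qquad\text{for all }i<j. \tag{3}$$

The visible items of an ordering, listed curve by curve, form a feasible sequence. Conversely, given a feasible sequence, order the curves by first appearance and put unused curves last. By (3), all its items become visible. Note that subsequences of feasible sequences are feasible.

### 2.3. From disks to curves

**Proposition 2.** *From $S$ one can compute, in polynomial time, $O(n)$ regular families, each with at most $n$ curves and spread $O(N)$, with the following property. Suppose that for each family we are given a feasible sequence whose length is within a factor $L$ of the maximum. Then a stacking drawing of value $\Omega(\mathrm{OPT}/(L\log n))$ can be computed in time $N^{O(1)}$.*

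**Proof.** Let $\rho_{\max}$ be the largest radius. The disks of radius below $\rho_{\max}/(2n)$ have total perimeter at most $\pi\rho_{\max}\le\mathrm{OPT}/2$, and we set them aside. Divide the others into $O(\log n)$ radius ranges $[\rho,1.01\rho)$. Within a range, a *cluster* consists of the disks whose centers lie in one square of a grid of side $\rho/100$.

The disks of a cluster contain a common face, so a physically realizable drawing orders them totally. Deleting the other disks hides nothing. Hence the optimal stacking values of the clusters add up to at least $\mathrm{OPT}/2$.

Scale and translate a cluster so that $\rho=1$ and its square is $[0,0.01)^2$. Every boundary point is then at distance between $0.98$ and $1.03$ from the origin. After a rotation by a multiple of $\pi/2$, the point lies on an upper semicircle over $[-3/4,3/4]$.

Fix one of the four rotations. Over $[-3/4,3/4]$, the upper semicircles are graphs of positive functions $f$ with bounded derivatives, and the lower semicircles lie below the axis. So $(x,f(x))$ is interior to the disk with upper semicircle $g$ exactly when $g(x)>f(x)$.

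Circles have constant curvature, so $f'''=3f'(f'')^2/(1+(f')^2)$. The right side is Lipschitz in $(f',f'')$ on bounded sets. Thus differences satisfy $|h'''|\le C(|h'|+|h''|)$ for an absolute constant $C\ge1$. Cut $[-3/4,3/4]$ into $O(1)$ equal pieces of length at most $1/(4C)$, and rescale each piece to $[0,1]$. This gives $O(1)$ regular families for the cluster.

The triple $(f,f',f'')$ at a point is a Lipschitz function of the center and radius. The converse also holds, by the formulas for the osculating circle, because $f''$ is negative and bounded away from zero. So each family has spread $O(N)$.

Let $m$ be the length of the longest of the given sequences for a cluster, and call $\rho m/P$ the *score* of the cluster. Slopes are bounded, so arc length and horizontal length are comparable. By Section 2.2, the optimal stacking value of the cluster is $O(L)$ times its score, and we obtain a stacking whose value is $\Omega(1)$ times its score.

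Finally, sort the clusters into $O(\log n)$ sets according to their radius range and their two grid indices modulo $300$. Disks from different clusters in one set are disjoint. Draw the set of largest total score on top, and all other disks below it. □

## 3. Decomposition of feasible sequences

Throughout this section, $I$ is a window and $G$ is a subset of a regular family with diameter at most $\delta$ in the norm $\|\cdot\|_I$. We fix a feasible sequence $(f_1,x_1),\dots,(f_m,x_m)$ with $f_i\in G$ and $x_i\in I$, and refer to items by their indices. A pair $(i,j)$ with $i<j$ is *tight* if
$$f_i(x_j)\ge f_j(x_j)-3\varepsilon\delta.$$
Informally, the earlier curve almost covers the later point.

The *columns* are the $b$ equal subintervals of $I$. The *bundles* are the $(\delta/b)$-cells of $G$, and the *atoms* are its $(\delta/b^4)$-cells. The grids are nested, so each atom lies in one bundle. An item belongs to the column of its abscissa, and to the bundle and atom of its curve.

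For the proofs, rescale so that the closure of $I$ is $[0,1]$ and $\delta=1$. Also subtract one fixed member of $G$ from all curves, keeping the partitions as they are. Every curve is then $1$-Lipschitz with values in $[-1,1]$.

We need two auxiliary results. The first says that short lists account for all tight pairs.

**Proposition 3.** *Let $1/\lambda\ge100$ be an integer such that $\alpha:=\lambda^4\ge3\varepsilon$. Partition the items into groups so that the curves in each group are within distance $\alpha$ of one another. Then there are sets $W(A)\subseteq[0,1]$, one for each group $A$, and sets of curves $\Gamma(j)$, one for each item $j$, all of size $O(\log(1/\lambda))$, with the following property. If $(i,j)$ is tight and $i\in A$, then $x_j$ is within $\lambda$ of a point of $W(A)$, or $f_i$ is within $\lambda$ of a curve of $\Gamma(j)$.*

**Proof.** Let $E_t=\max_{i\le t}f_i$. Feasibility gives $E_j(x_j)=f_j(x_j)$. The integer vector
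$$\big(\lfloor E_t(k\alpha)/\alpha\rfloor\big)_{0\le k\le1/\alpha}$$
is nondecreasing in $t$, so it takes $O(\alpha^{-2})$ values. A *phase* is a maximal run of indices on which it is constant. Number the phases in order, and let $U_p$ be the last envelope $E_t$ of phase $p$. The envelopes are $1$-Lipschitz, so
$$U_p\le E_t+2\alpha\qquad\text{for every }t\text{ in phase }p. \tag{4}$$

Write $p(j)$ for the phase of item $j$. For a group $A$, let $f_A$ and $p(A)$ be the curve and the phase of its first item. For $p\ge p(A)$ we have $f_A\le U_p$, and we define the compact *contact set*
$$Z(A,p)=\{x\in[0,1]:f_A(x)\ge U_p(x)-4\alpha\}.$$
Call $A$ *central at $(x,p)$* if $p\ge p(A)$, $x\in Z(A,p)$, and $x$ is at distance more than $\lambda$ from both $\min Z(A,p)$ and $\max Z(A,p)$.

We claim that any two groups $A,A'$ that are central at $(x,p)$ satisfy
$$\|f_A-f_{A'}\|\le80\lambda^2. \tag{5}$$
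Indeed, $h=f_A-f_{A'}$ is at least $-4\alpha$ on $Z(A,p)$ and at most $4\alpha$ on $Z(A',p)$. In particular, $|h(x)|\le4\alpha$. By continuity, $|h|\le4\alpha$ also holds at some point between the two minima, and at some point between the two maxima. These points lie on opposite sides of $x$, at distance more than $\lambda$ from it. Proposition 1(b) gives (5).

Place the phases in a balanced binary search tree. Let $B(p)$ consist of $p$ and its ancestors, so $|B(p)|=O(\log(1/\lambda))$. Define the two kinds of sets as follows.

- $W(A)$ contains the minimum and maximum of each nonempty $Z(A,p)$ with $p\in B(p(A))$ and $p\ge p(A)$.
- $\Gamma(j)$ contains, for each $p\in B(p(j))$, the curve $f_{A'}$ of one group $A'$ central at $(x_j,p)$, if there is such a group.

Let $(i,j)$ be tight with $i\in A$. The lowest common ancestor $p$ of $p(A)$ and $p(j)$ satisfies $p(A)\le p\le p(j)$. By (4), tightness and the assumption on groups,
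$$U_p(x_j)\le U_{p(j)}(x_j)\le f_j(x_j)+2\alpha\le f_i(x_j)+3\alpha\le f_A(x_j)+4\alpha.$$
Hence $x_j\in Z(A,p)$. If $x_j$ is not within $\lambda$ of $W(A)$, then $A$ is central at $(x_j,p)$. In that case, (5) shows that $f_i$ is within $80\lambda^2+\alpha\le\lambda$ of a curve of $\Gamma(j)$. □

The second result is a standard sampling argument in the style of Clarkson and Shor [12].

**Proposition 4.** *Suppose each of $m$ items has a label and a list of at most $k$ labels, where $k\ge1$. Then one can retain at least $m/(4k)$ items so that, whenever the label of a retained item is on the list of another retained item, the two have the same label.*

**Proof.** Select each label independently with probability $1/(2k)$. Retain an item if its label is selected and no other label on its list is. Each item is retained with probability at least $\frac1{2k}\cdot\frac12$. □

We can now prove the main result of this section.

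**Theorem 5.** *The sequence has a subsequence of length $\Omega(m/\log^3b)$ for which one of the following holds:*

1. *the two items of every tight pair lie in the same column;*
2. *the two items of every tight pair lie in the same bundle.*

**Proof.** Apply Proposition 3 with $\lambda=b^{-4}$ and with singleton groups. An interval of radius $b^{-4}$ meets $O(1)$ columns, and a ball of that radius meets $O(1)$ atoms. So each item receives a list of $O(\log b)$ columns and a list of $O(\log b)$ atoms. For every tight pair $(i,j)$, the column of $j$ is on the list of $i$, or the atom of $i$ is on the list of $j$.

Apply Proposition 4 twice, first with columns as labels and then with atoms as labels. We retain $\Omega(m/\log^2b)$ items, among which
$$\text{every tight pair shares a column or an atom.} \tag{6}$$

Now apply Proposition 3 to the retained subsequence, with $\lambda=1/b$ and with items grouped by atom. Each atom $A$ receives a list $\mathcal C(A)$ of $O(\log b)$ columns, and each item $j$ receives a list $\mathcal B(j)$ of $O(\log b)$ bundles. For every tight pair $(i,j)$ with $i$ in atom $A$,
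$$\text{the column of }j\text{ is in }\mathcal C(A),\quad\text{or the bundle of }i\text{ is in }\mathcal B(j). \tag{7}$$
Call an item of atom $A$ *peripheral* if its own column is in $\mathcal C(A)$.

Suppose that at least half of the retained items are peripheral. In each atom, keep only the peripheral items of the column that contains the most of them. This loses a factor $O(\log b)$. Items that share an atom now share a column, so (6) gives the first alternative.

Otherwise, keep the items that are not peripheral. Apply Proposition 4 with bundles as labels and with the lists $\mathcal B(j)$, again losing a factor $O(\log b)$. Let $(i,j)$ be a remaining tight pair. If $i$ and $j$ share an atom, they share a bundle. If not, they share a column by (6). Since $i$ is not peripheral, the first option in (7) fails. So the bundle of $i$ is in $\mathcal B(j)$, and by Proposition 4 it equals the bundle of $j$. This gives the second alternative. □

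## 4. Approximation algorithm

Fix a regular family $F$ from Proposition 2, with at least two curves. Theorem 5 suggests recursing either on columns or on bundles. The resulting subproblems are not independent, because their solutions must be interleaved. We show that $b^{O(1)}$ bits suffice to coordinate them, and that this amount does not grow with the depth of the recursion.

### 4.1. Frames

We build a forest whose nodes are called *frames*. A frame $Q=(I,G,\delta)$ consists of a window, a nonempty set $G\subseteq F$ and a number $\delta>0$. Its items are the items $(f,x)$ with $f\in G$ and $x\in I$. Define
$$d_Q(f,g)=\max_s\|f-g\|_{I_s}/\delta_s,$$
where $(I_s,G_s,\delta_s)$ ranges over $Q$ and its ancestors. Windows and curve sets will be nested along each branch. Every frame will satisfy two conditions.

- **(F1)** $G$ has diameter at most $\delta$ in the norm $\|\cdot\|_I$.
- **(F2)** The relation $d_Q(f,g)<\varepsilon$ is an equivalence relation on $G$, with $O(\varepsilon^{-3})$ *classes*.

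**Proposition 6.** *Suppose that $Q=(I,G,\delta)$ and its ancestors satisfy (F1). Then $G$ can be colored with $216$ colors so that (F2) holds on the curves of each color.*

**Proof.** Let $\ell_s$ be the length of $I_s$. Put $w_k=\max_s\ell_s^k/\delta_s$ and $z(f)=(w_kf^{(k)}(x_I))_{k=0,1,2}$. Since $x_I$ lies in every $I_s$, Proposition 1(a) gives
$$|z(f)-z(g)|_\infty\le d_Q(f,g)\le5\,|z(f)-z(g)|_\infty.$$
Partition $\mathbb R^3$ into half-open cubes of side $\varepsilon/5$. Color $f$ by the index vector, modulo $6$, of the cube containing $z(f)$.

Two curves in the same cube have $d_Q<\varepsilon$. Two curves of the same color in different cubes have $d_Q>\varepsilon$. Finally, (F1) gives $d_Q\le1$ on $G$, so only $O(\varepsilon^{-3})$ cubes are occupied. □

Let $\delta_0$ be a rational number between the diameter of $F$ and ten times that diameter. It can be computed by Proposition 1(a). The roots of the forest are the at most $216$ frames obtained by applying Proposition 6 to $([0,1),F,\delta_0)$.

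A frame is a leaf if $|G|=1$ or $\ell=1/P$. The children of any other frame $(I,G,\delta)$ are arranged in *splits*.

- The *column split* consists of the frames $(I',G,\delta)$, where $I'$ is a column of $I$. The metric $d_Q$ does not change, so (F1) and (F2) are inherited.
- For each bundle $G'$ of $G$, apply Proposition 6 to $(I,G',\delta/b)$ and create one child for each color that occurs. The children of one color, over all bundles, form a *bundle split*.

The children in a split have disjoint sets of items, and every frame has $O(b^3)$ children.

A branch contains at most $\log_bP$ column steps. By (2), a frame that is not a leaf has $\delta=\Omega(\delta_0/(P^2N))$, which bounds the number of bundle steps. Since $P\le4n^2b$ and $b\le N$, the depth of the forest is
$$D=O(\log N/\log b),$$
and there are $N^{O(1)}$ frames.

Divide the window of a frame into $1/\varepsilon$ equal subintervals. A *type* of the frame is a nonempty set consisting of all its items with curve in a given class and abscissa in a given subinterval. Each frame has $O(\varepsilon^{-4})=O(b^{68})$ types.

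On passing to a child, the metric does not decrease and the subdivision does not become coarser. Therefore each type $\tau$ of a child lies in a single type $\bar\tau$ of its parent.

### 4.2. Schedules

A *schedule* on a set of types consists of a subset, its *support*, and an interval order $\prec$ on the support. This means that there are intervals $[s(\tau),e(\tau)]$ such that $\tau\prec\tau'$ exactly when $e(\tau)<s(\tau')$. On $M$ types, the endpoints can be taken in $\{1,\dots,2M\}$, so there are $2^{O(M\log M)}$ schedules.

A sequence *obeys* a schedule if all its items have types in the support and, whenever $\tau\prec\tau'$, its items of type $\tau$ precede its items of type $\tau'$.

Let $\sigma$ be a schedule on the types of a frame $Q$. A *plan* for $(Q,\sigma)$ consists of a split of $Q$ and a schedule $\sigma'$ on the types of all children in that split. For all $\tau,\tau'$ in the support of $\sigma'$, we require the following.

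- **(P1)** The type $\bar\tau$ is in the support of $\sigma$. If $\bar\tau\prec\bar\tau'$ in $\sigma$, then $\tau\prec\tau'$ in $\sigma'$.
- **(P2)** If $\tau$ and $\tau'$ belong to different children, and $f(y)>g(y)$ for some $(f,x)\in\tau$ and $(g,y)\in\tau'$, then $\tau'\prec\tau$ in $\sigma'$.

Restricting $\sigma'$ to the types of one child gives a schedule for that child.

**Proposition 7.** *Let $Q$ be a frame that is not a leaf, and let $\sigma$ be a schedule on its types.*

*(a) Suppose we are given a plan and, for each child in its split, a feasible sequence obeying the restricted schedule. Then these sequences can be merged into a feasible sequence that obeys $\sigma$.*

*(b) If $Q$ has a feasible sequence of length $m$ that obeys $\sigma$, then some plan admits sequences as in (a) with total length $\Omega(m/\log^3b)$.*

**Proof.** (a) Fix intervals that represent $\sigma'$. Give each item a time stamp, namely the largest left endpoint among the types of the item and of its predecessors in its own sequence.

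Stamps are nondecreasing along each sequence. The stamp of an item of type $\tau$ lies in $[s(\tau),e(\tau)]$, because a predecessor of type $\tau'$ with $s(\tau')>e(\tau)$ would violate the schedule.

Merge the sequences by stamp, preserving the order within each one. The result obeys $\sigma'$, and so it obeys $\sigma$ by (P1). Condition (3) holds for items of the same child by assumption, and for items of different children by (P2).

(b) Apply Theorem 5. In the first alternative, use the column split. In the second, keep the items whose curves have the most frequent color, and use the bundle split of that color. In both cases we have a subsequence of length $\Omega(m/\log^3b)$ in which no tight pair joins different children.

Let the support of $\sigma'$ consist of the types of the children that occur in this subsequence. Let $s(\tau)$ and $e(\tau)$ be the first and last positions at which $\tau$ occurs. The subsequence obeys $\sigma'$, and so does its part in each child. Condition (P1) holds because the subsequence obeys $\sigma$.

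For (P2), let $\tau$ and $\tau'$ belong to different children, and suppose that $\tau'\prec\tau$ fails. Then some item $(f_i,x_i)$ of $\tau$ precedes some item $(f_j,x_j)$ of $\tau'$, and this pair is not tight. Take any $(f,x)\in\tau$ and $(g,y)\in\tau'$. In the frame $Q=(I,G,\delta)$ we have
$$\|f-f_i\|_I<\varepsilon\delta,\qquad\|g-f_j\|_I<\varepsilon\delta,\qquad|y-x_j|\le\varepsilon\ell.$$
By (F1), the derivative of $f_i-f_j$ is at most $\delta/\ell$ in absolute value on $I$. Hence
$$f(y)-g(y)\le f_i(x_j)-f_j(x_j)+3\varepsilon\delta<0,$$
which proves (P2). □

### 4.3. The dynamic program

**Theorem 8.** *Let $S$ be a set of $n$ disks of spread $\Phi$, and let $N=\max\{n,\Phi\}$. For every integer $b$ with $100\le b\le N$, a stacking drawing of value at least*
$$\mathrm{OPT}\big/N^{O(\log\log b/\log b)}$$
*can be computed deterministically in time $N^{O(1)}2^{O(b^{72})}$. In particular, the Max-Total SDP and PRDP can both be approximated*

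1. *within $N^{O(\log\log\log N/\log\log N)}$ in time $N^{O(1)}$;*
2. *within $(\log N)^{O(1/\eta)}$ in time $2^{O(N^\eta)}$, for every fixed $0<\eta\le1$.*

**Proof.** For each family from Proposition 2, process the forest from the leaves upward. For every frame $Q$ and every schedule $\sigma$ on its types, we store a feasible sequence that obeys $\sigma$.

Leaves are solved exactly. If $|G|=1$, take all items in the support, sorted by $s(\tau)$.

If $\ell=1/P$, all items have the same abscissa $x$, and a sequence is feasible exactly when the heights $f(x)$ are nondecreasing. Sorting items of equal height by $s(\tau)$ never violates the schedule. So we may sort all items in the support lexicographically by $(f(x),s(\tau))$ and look for a longest subsequence that obeys $\sigma$. A subsequence obeys $\sigma$ exactly when the right endpoint of each item is at least the largest left endpoint before it. A longest one is found by a dynamic program that records the position in the list and this largest left endpoint.

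At any other frame, enumerate all plans. For each plan, merge the stored sequences of the children by Proposition 7(a). Store the longest result.

By Proposition 7(b) and induction, the sequence stored at a frame of height $t$ is within a factor $(C\log^3b)^t$ of the longest one that obeys the schedule. Here $C$ is an absolute constant. At the roots, use the schedule with full support and no precedences. Some root contains at least $1/216$ of the items of a longest feasible sequence of $F$. So the best root gives the ratio
$$L=216\,(C\log^3b)^D=N^{O(\log\log b/\log b)}.$$
Proposition 2 loses a further factor $O(\log n)$. This factor is absorbed, because $N^{\log\log b/\log b}\ge\log N$ for $100\le b\le N$.

A split has $O(b^{71})$ types in total. Thus each of the $N^{O(1)}$ frames requires $2^{O(b^{71}\log b)}$ pairs of schedules to be examined, each in time $N^{O(1)}$. Every geometric test compares expressions with a bounded number of square roots of rationals, and can be done exactly in polynomial time.

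For the two special cases, take $b=\max\{100,\lfloor(\log N)^{1/72}\rfloor\}$ and $b=\max\{100,\lfloor N^{\eta/72}\rfloor\}$. □

## 5. Lower bound

We now show that the ratio in Theorem 8 cannot be improved by much. We first work with parabolas that are rewarded at only one marked point each. We then remove the marks, and finally pass to disks.

### 5.1. Marked parabolas

A *parabola* is a polynomial of degree at most two with rational coefficients. Its *norm* is the sum of the absolute values of its coefficients.

A *marked family* $\mathcal M$ is a list of pairs $(q_i,x_i)$, each consisting of a parabola and a rational *mark*. It has *margin* $\mu\in(0,1]$ if $|q_j(x_i)-q_i(x_i)|\ge\mu$ for all $i\ne j$. Its digraph has an edge $i\to j$ when $q_j(x_i)>q_i(x_i)$. Let $a(\mathcal M)$ be the largest size of a vertex set that induces an acyclic subgraph.

The edge gadget below plays the role of Poljak's double subdivision [13].

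**Proposition 9.** *Let $H$ be a graph with $\nu\ge2$ vertices, edge set $E$ and independence number $\operatorname{ind}(H)$. For every $k\ge1$, one can construct in time $\nu^{O(k)}$ a marked family $\mathcal M_k$ with norms at most $1$, marks in $[0,1]$ and margin $\nu^{-O(k)}$, such that*
$$a(\mathcal M_k)=(|E|+\operatorname{ind}(H))^k.$$

**Proof.** Number the vertices $1,\dots,\nu$ and the edges $1,\dots,|E|$. Put $Y_e=10\nu^2e$ and $\zeta=1/(30\nu^4)$.

For each vertex $u$, take the parabola $-(x-u)^2$, marked at $u$. For each edge $e$ and each endpoint $u$ of $e$, take
$$q_{e,u}(x)=1-Y_e(1-x/u)^2.$$
Mark it at $-\zeta$ if $u$ is the smaller endpoint, and at $\zeta$ otherwise.

At the mark of a vertex $u$, its own parabola has value $0$. The parabolas $q_{e,u}$ have value $1$ there, and all others have value at most $-1$.

At $\pm\zeta$, every vertex parabola is at least $-4\nu^2$, while $q_{e,u}$ lies in $[-Y_e,2-Y_e]$. For $e=\{u,v\}$ with $u<v$, we have
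$$q_{e,v}(x)-q_{e,u}(x)=-Y_e\,x\Big(\frac1u-\frac1v\Big)\Big(2-\frac xu-\frac xv\Big).$$
This is at least $\zeta$ at $-\zeta$, and at most $-\zeta$ at $\zeta$.

So the family has margin $\zeta$, and its digraph has exactly the following edges:

- $u\to(e,u)$ for each endpoint $u$ of $e$;
- $(e,u)\to v$ for every vertex $v$;
- $(e,u)\to(e',u')$ whenever $e'<e$;
- both edges between $(e,u)$ and $(e,v)$ when $e=\{u,v\}$.

An acyclic set contains no pair $\{u,(e,u)\}$ and no pair $\{(e,u),(e,v)\}$. Conversely, a set without such pairs is acyclic: list its members $(e,u)$ by decreasing $e$, and then its vertices. Therefore the largest acyclic set with vertex part $U$ has size $|U|+|E|-|E(H[U])|$. The maximum over $U$ is $|E|+\operatorname{ind}(H)$.

After an affine change of variable and a vertical scaling, we obtain a family $\mathcal M_1$ with norms at most $1/2$, marks in $[0,1/2]$ and margin $\mu=\nu^{-O(1)}$.

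Put $\sigma_1=\mu/8$ and $\sigma_2=\mu\sigma_1^2/32$. For each $(q_i,x_i)\in\mathcal M_1$ and $(g,y)\in\mathcal M_{k-1}$, let $\mathcal M_k$ contain the parabola
$$q_i(x)+\sigma_2\,g\big((x-x_i)/\sigma_1\big),\qquad\text{marked at }x_i+\sigma_1y.$$
The added term has norm at most $4\sigma_2/\sigma_1^2=\mu/8$, so the bounds on norms and marks hold.

Consider two members with different first indices. Moving the mark changes their difference by at most $2\sigma_1=\mu/4$, and the added terms change it by at most $\mu/4$. So they compare as in $\mathcal M_1$, with margin $\mu/2$. Two members with the same first index compare as in $\mathcal M_{k-1}$, with the margin multiplied by $\sigma_2$.

Hence $\mathcal M_k$ has margin $\mu\sigma_2^{k-1}$, and its digraph is the lexicographic product of the digraphs of $\mathcal M_1$ and $\mathcal M_{k-1}$. A set in this product is acyclic exactly when its projection and all its fibers are acyclic. Thus $a(\mathcal M_k)=a(\mathcal M_1)\,a(\mathcal M_{k-1})$. □

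### 5.2. Removing the marks

For an ordering of unmarked parabolas, define visibility as in Section 2.2, now on all of $\mathbb R$. The *weight* of the ordering is the integral of the number of visible parabolas with respect to the measure $d\omega=2\,dx/(1+x^2)$.

**Proposition 10.** *Let $\mathcal M$ have $m\ge2$ members, norms at most $1$, marks in $[0,1]$ and rational margin $\mu$. One can construct $n=(m/\mu)^{O(1)}$ parabolas and a number $V>0$ such that the maximum weight of an ordering lies between $\frac45V a(\mathcal M)$ and $35\,V a(\mathcal M)$. The parabolas have norms at most $2$, and their differences have norms at least $n^{-O(1)}$.*

**Proof.** Put
$$W=\frac\mu{16},\quad w=\frac Wm,\quad R=\Big\lceil\frac mw\Big\rceil,\quad T=\Big\lceil\frac{m^2}{w^4}\Big\rceil,\quad\theta=\frac{\mu}{4(R+4)}.$$
Let $K=RT$ and $V=Kw$. Replace each $q_i$ by the *block* of $K$ parabolas
$$q_i(x)+\theta\Big(rw^2+\frac sT(x-x_i)^2\Big),\qquad1\le r\le R,\quad1\le s\le T.$$
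Then $n=mK\ge m/\mu$, and each added term has norm at most $\mu/4$.

Let $J_i=[x_i-W,x_i+W]$. On $J_i$, the function $q_j-q_i$ differs from its value at $x_i$ by at most $8W=\mu/2$, and all added terms lie in $[0,\mu/4]$. So for $j\ne i$, throughout $J_i$, all members of block $j$ are higher than all members of block $i$ if $i\to j$, and lower otherwise. The gap is at least $\mu/4$. Two members of one block differ in some coefficient by at least $\theta\min\{w^2,1/T\}$. This proves the claims on norms.

*Lower bound.* Start the ordering with the blocks of a largest acyclic set, in topological order. List each block lexicographically by $(r,s)$. Then all $K$ members of such a block $i$ are visible for $|x-x_i|\le w$. The density of $\omega$ there is at least $2/5$, so each of these blocks contributes at least $\frac45V$.

*Upper bound.* Fix an ordering and a block $i$. For $x\ne x_i$, write $d=|x-x_i|$ and $u=Tw^2/d^2$. The members of the block compare at $x$ as the numbers $s+ru$ do.

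Define the *lead* of the member $(r,s)$ as the minimum of $(s-s')+(r-r')u$ over the earlier members $(r',s')$ of its block. The first member has lead $+\infty$. A member can be visible only where its lead is nonnegative.

A finite lead is a concave piecewise linear function of $u$. Each piece either has slope of absolute value at least $1$ or is a nonzero integer constant. So the values of $u$ at which the lead lies in $[0,1)$ are covered by two intervals of length $1$.

We have $2/(1+x^2)\le4/d^2$ and $1/d=\sqrt u/(w\sqrt T)$. Counting both sides of $x_i$, these two intervals therefore correspond to a set of $\omega$-measure at most $16/(w\sqrt T)\le16w/m$. Summed over all members of all blocks, leads in $[0,1)$ contribute at most $16V$ to the weight.

The members of block $i$ with lead at least $1$ at $x$ have values $s+ru$ that are pairwise at least $1$ apart. Their number is thus at most
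$$\min\{K,\ T+Ru\}\le\frac KR+K\min\Big\{1,\frac{w^2}{d^2}\Big\}.$$
The first term contributes at most $2\pi mK/R\le7V$ over all blocks. The second term has $\omega$-integral at most $8V$ over $\mathbb R$, and at most $4Kw^2/W=4V/m$ outside $J_i$.

Call block $i$ *active* if one of its members is visible somewhere in $J_i$, and choose one such member. If $i\to j$, the chosen member of block $i$ precedes all members of block $j$. Hence the active blocks form an acyclic set. The total weight is therefore at most
$$(16+7+4)V+8V a(\mathcal M)\le35\,V a(\mathcal M).\qquad\square$$

### 5.3. From parabolas to disks

As in [6], we use disks that nearly coincide.

**Proposition 11.** *Consider $n$ parabolas of norm at most $2$ whose differences have norm at least $\kappa=n^{-O(1)}$. One can construct an integer $\Lambda=n^{O(1)}$ and $n$ distinct disks with a common interior point, whose center coordinates and radii are integers of size $O(\Lambda^2)$, with the following property. For every ordering, the value of the stacking drawing is $\Theta(\Lambda^2)$ times the weight.*

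**Proof.** For $q(x)=c_0+c_1x+c_2x^2$ and $x=\tan(\varphi/2)$, we have $d\omega=d\varphi$ and
$$\hat q(\varphi):=\frac{2q(x)}{1+x^2}=(c_0+c_2)+(c_0-c_2)\cos\varphi+c_1\sin\varphi.$$
Assign to $q$ the disk with center $\Lambda(c_0-c_2,c_1)$ and radius $\Lambda^2+\Lambda(c_0+c_2)$, rounding all three numbers to integers.

For $\Lambda$ large compared with $1/\kappa$, these disks are distinct and contain the origin in their interiors. In direction $\varphi$, the boundary of the disk of $q$ is at distance $\Lambda^2+\Lambda\hat q(\varphi)+O(1)$ from the origin. Its arc length element is $(\Lambda^2+O(\Lambda))\,d\varphi$.

Thus visibility of the disks in direction $\varphi$ agrees with visibility of the parabolas at $x$, unless $|\hat q_1(\varphi)-\hat q_2(\varphi)|=O(1/\Lambda)$ for two of the parabolas. Each such difference has the form $A+B\cos(\varphi-\varphi_0)$ with $\max\{|A|,|B|\}=\Omega(\kappa)$. So the exceptional directions have total measure $O(n^2/\sqrt{\kappa\Lambda})$.

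For a suitable $\Lambda=n^{O(1)}$, this measure is at most $1/n$. The exceptional directions then change the integral of the number of visible objects by at most $1$. Every ordering has weight at least $2\pi$, and the claim follows. □

We use two standard facts. First, the ETH [14] implies that 3-SAT on $t$ variables cannot be solved in time $2^{o(t)}$.

Second, by the PCP theorem [15] and the bounded-degree reductions of [16], there are constants $0<\beta_0<\beta_1$ and a polynomial-time map from 3-SAT formulas to graphs $H$ with $\nu$ vertices and $O(\nu)$ edges, with the following property. Satisfiable formulas give $\operatorname{ind}(H)\ge\beta_1\nu$, and unsatisfiable ones give $\operatorname{ind}(H)\le\beta_0\nu$.

**Theorem 12.** *There is a constant $c>0$ such that, unless the ETH fails, no polynomial-time algorithm approximates the Max-Total SDP or PRDP within $n^{c/\log\log n}$. This holds even for disks that have a common interior point and whose center coordinates and radii are integers bounded by a fixed polynomial in $n$.*

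**Proof.** Take a formula with $t$ variables and its graph $H$, so $\nu=t^{O(1)}$. Put $a_i=|E|+\beta_i\nu$ for $i=0,1$. Since $|E|=O(\nu)$, we have $a_1/a_0\ge1+\gamma$ for a constant $\gamma>0$.

Apply Propositions 9–11 with $k=\lceil\sqrt t\,\rceil$. In time $t^{O(k)}$ we obtain $n\le t^{Ck}$ disks of the stated kind, where $C$ is an absolute constant. They contain a common face, so the SDP and PRDP coincide on them.

The optimum is $\Omega(\Lambda^2Va_1^k)$ if the formula is satisfiable, and $O(\Lambda^2Va_0^k)$ otherwise. These two computable thresholds differ by a factor $\Omega((1+\gamma)^k)$. On the other hand, for large $t$,
$$n^{c/\log\log n}\le2^{cCk\log t/\log k}\le2^{2cCk}.$$

Choose $c$ so that $2^{2cC}<1+\gamma$. An algorithm with this ratio, followed by a constant-factor estimate of the value of its drawing, would decide satisfiability in time $t^{O(k)}=2^{o(t)}$. □

## 6. Conclusion

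For disks of polynomially bounded spread, both Max-Total problems can be approximated in polynomial time within $n^{O(\log\log\log n/\log\log n)}$. Under the ETH, the exponent is optimal up to a factor $O(\log\log\log n)$. The result is asymptotic. We did not optimize the powers of $b$, and the algorithm is not meant to compete with the branch-and-cut methods of [5] on benchmark instances.

Three questions remain open. First, our guarantee degrades with the spread, and we do not know whether a subpolynomial ratio is possible when the spread is exponential. Second, the factor $\log\log\log n$ in the exponent comes from the polylogarithmic loss in Theorem 5, and we do not know whether the problem requires it. Third, our lower bound uses disks of slightly different radii, so congruent disks may admit much better approximations.
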